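# Tests of Equal Forecast Accuracy for Factor-Augmented Regressions across the Weak-Factor Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the limit distributions of the classical out-of-sample tests of equal forecast accuracy and encompassing when the larger model uses recursively estimated principal components and the loadings have any strength, including zero. The panel has proportional dimensions and Gaussian, cross-sectionally correlated idiosyncratic errors. Each component has a *birth time*: the fraction of the sample after which its eigenvalue separates from the noise. The statistics converge to explicit functionals of Brownian motions started at these times, together with a conditionally Gaussian term caused by revisions of the estimated factors. The Clark–McCracken law is the boundary case in which all birth times are zero. A single redundant component, or one with a bounded eigenvalue, changes the limit. We construct critical values that have asymptotically exact size uniformly over all loading matrices, given an upper bound on the number of factors.

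**Keywords:** *Forecast Accuracy, Factor-Augmented Regressions, Weak Loadings, Phase Transition*

## 1 Introduction

Whether a large panel helps to forecast a series is usually decided by a pseudo out-of-sample exercise. At each date the forecaster extracts a few principal components (PCs) from the data then available, adds them to a benchmark regression, and records the errors of both models. The models are nested. With observed regressors, the usual test statistics therefore converge to the Brownian functionals of Clark and McCracken (2001) and McCracken (2007).

For estimated factors, the available theory describes when estimation can be ignored. Gonçalves, McCracken and Perron (2017) recover the observed-factor limits with strong loadings, the correct number of factors and $\sqrt T/N\to0$. Margaritella and Stauskas (2024), whose paper is our starting point, ask how weaker loadings affect the comparison. They show that the tests of Pitarakis (2023, 2025), which detect coefficients of order $T^{-1/4}$, keep their observed-factor limits when $\Lambda'\Lambda$ is of order $N^\alpha$ with $\alpha>1/2$, under further rate conditions.

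In these equivalence results the strength of the loadings disappears from the limit. Yet the simulations of Margaritella and Stauskas show power falling as the loadings weaken. In their inflation application, most selection criteria return the upper bound of ten components for 23 series, so some components may well be noise. For a single sample, such situations are understood. Onatski (2012) describes the inconsistency of PCs when $\Lambda'\Lambda$ is bounded. Moon and Weidner (2015) and Liao, Tong, Wang and Xiu (2026) give conditions under which redundant components do not affect in-sample inference. An out-of-sample statistic, however, depends on the whole sequence of PC vintages. To our knowledge its limit is unknown in both situations.

We find this limit, under the null and under alternatives of order $T^{-1/2}$, for an arbitrary mixture of strong, weak and redundant components. As the estimation window expands, $N/t$ falls, and component $j$ crosses the threshold of Baik, Ben Arous and Péché (2005) at a date $\tau_jT$. We call $\tau_j$ its birth time. Before birth, vintages a positive fraction of the sample apart are asymptotically orthogonal, and the component adds a Gaussian term to the statistics. After birth, it generates a Brownian motion whose clock starts at $\tau_j$.

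The result has three consequences.

1. It locates the exact boundary of the Clark–McCracken law. For an autoregressive benchmark, the law holds if and only if every included component has a diverging population eigenvalue. Any $\alpha>0$ suffices, but overestimating the number of factors changes the limit.
2. It gives the effect of loading strength on forecast gains. At sample fraction $s$, a component delivers the share $(1-\tau_j/s)_+$ of its population gain and pays the full estimation cost.
3. It yields feasible critical values, because the birth times can be estimated from the sample eigenvalues.

We use several ideas from random matrix theory. The one-sample calculation in our proof is the standard one for spiked matrices (Paul, 2007; Benaych-Georges and Nadakuditi, 2012; Bai and Yao, 2012). The closest results for nested samples are the following. Dörnemann and Paul (2024) study the sequential process of separated eigenvalues. Attal and Allez (2024, 2025) compute overlaps between eigenvectors of Gaussian matrices and of their minors, including a spiked Wigner case. Bao et al. (2025) prove decorrelation at the spectral edge along the Wigner minor process. We need such two-date statements for a panel with serially dependent factors of mixed strengths. We also need the joint behaviour of the *last rows* of all vintages, since these produce the forecasts.

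As for notation, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $A^+$ is the Moore–Penrose inverse. A data matrix $X_t$ has $t$ rows, and $X_t(l)$ is its $l$th row written as a column. Matrices with different numbers of rows are padded with zeros before they are multiplied. The constant $M$ may change from line to line.

## 2 Econometric Setup & Tests

Consider
$$y_{t+1}=\theta'w_t+\beta'f_t+u_{t+1},\qquad x_t=\Lambda f_t+e_t,\qquad \beta=\beta^0/\sqrt T. \tag{2.1}$$
The observed predictors $w_t\in\mathbb R^p$ may include an intercept and lags of $y$. The factors $f_t\in\mathbb R^r$ are latent, $x_t\in\mathbb R^N$, and $\Lambda$ is nonrandom. Put $z_t=(w_t',f_t')'$. The null hypothesis is $\beta^0=0$.

Let $k_0=\lfloor\pi_0T\rfloor$ with $\pi_0\in(0,1)$. Fix a number $m\ge1$ of components, which need not equal $r$. Let $\lambda_{1,t}\ge\dots\ge\lambda_{t,t}$ be the eigenvalues of $S_t=X_tX_t'/T$, and let $U_t$ contain its first $m$ unit eigenvectors. The vintage of factor estimates at date $t$ is $\widehat F_t=\sqrt t\,U_t$.

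At each origin $t=k_0,\dots,T-1$, the restricted model regresses $y_{l+1}$ on $w_l$ for $l<t$. The unrestricted model regresses it on $(w_l,\widehat F_t(l))$. Their one-step forecast errors are $\widehat u_{1,t+1}$ and $\widehat u_{2,t+1}$. Define
$$d_t=\widehat u_{1,t+1}-\widehat u_{2,t+1},\qquad c_{1,t}=\widehat u_{1,t+1}d_t,\qquad c_{2,t}=\widehat u_{1,t+1}^2-\widehat u_{2,t+1}^2 .$$
Unmarked sums run over the forecast origins, and $\widehat\sigma^2$ is the average of $\widehat u_{2,t+1}^2$. The four statistics are
$$\text{ENC-F}=\frac{\sum c_{1,t}}{\widehat\sigma^2},\qquad \text{MSE-F}=\frac{\sum c_{2,t}}{\widehat\sigma^2},$$
$$\text{ENC-t}=\frac{\sum c_{1,t}}{\sqrt{\sum(c_{1,t}-\bar c_1)^2}},\qquad \text{MSE-t}=\frac{\sum c_{2,t}}{\sqrt{\sum(c_{2,t}-\bar c_2)^2}} .$$
The last two are the Clark–West and Diebold–Mariano statistics. All four reject for large values. We say that *the statistics have limit* $(\Gamma_1,\Gamma_2)$ if they converge jointly in distribution to
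$$\Gamma_1,\qquad 2\Gamma_1-\Gamma_2,\qquad \Gamma_1/\sqrt{\Gamma_2},\qquad(\Gamma_1-\Gamma_2/2)/\sqrt{\Gamma_2}.$$

### 2.1 Tests for Forecast Encompassing and Accuracy: Observed Factors

**A.1 (Forecast Error).** Let $\mathcal F_t$ be generated by $\{f_l,e_l:l\le T\}$ and $\{w_l,u_l:l\le t\}$. Then $\mathbb E(u_{t+1}|\mathcal F_t)=0$, $\mathbb E(u_{t+1}^2|\mathcal F_t)=\sigma^2>0$ and $\mathbb E(u_{t+1}^8|\mathcal F_t)\le M$.

**A.2 (Factors and Predictors).** $\mathbb E\|z_t\|^8\le M$, and for every $s\in(0,1]$,
$$\frac1T\sum_{l\le sT}z_lz_l'\to_p s\Sigma_z,\qquad \Sigma_z=\begin{pmatrix}I_p&\Sigma_{wf}\\ \Sigma_{wf}'&I_r\end{pmatrix}>0 .$$

The identity blocks are normalizations. Conditioning on the whole panel in A.1 corresponds to the independence assumption A.1(iv) of Margaritella and Stauskas (2024). The factors may be serially dependent and non-Gaussian. If they have mean zero and the benchmark is a stable autoregression, then $\Sigma_{wf}=0$.

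With $m$ observed additional regressors, the null limit is the *Clark–McCracken law*
$$\Gamma_1=\int_{\pi_0}^1\frac{B(s)'dB(s)}s,\qquad\Gamma_2=\int_{\pi_0}^1\frac{\|B(s)\|^2}{s^2}\,ds, \tag{2.2}$$
where $B$ is an $m$-dimensional standard Brownian motion.

### 2.2 Tests for Forecast Encompassing and Accuracy: Estimated Factors

**A.3 (Idiosyncratics and Expansion Rate).**

i) The $e_t$ are i.i.d. $\mathcal N(0,\Sigma_e)$ and independent of $\{z_l,u_l\}$.

ii) $N/T\to c\in(0,\infty)$ and $\lambda_{\min}(\Sigma_e)\ge1/M$.

iii) The empirical eigenvalue distribution of $\Sigma_e$ converges to $H$, and $\|\Sigma_e\|\to\bar h=\max\operatorname{supp}H<\infty$.

iv) $\tau(\bar h)>1$, where the value $+\infty$ is allowed and
$$\tau(\zeta)=c\int\frac{x^2}{(\zeta-x)^2}\,dH(x),\qquad \zeta\ge\bar h,\qquad\tau(\infty)=0 .$$

Part iv) holds whenever $H$ has an atom at $\bar h$, or a density bounded below near $\bar h$.

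Let $\ell_{1,N}\ge\ell_{2,N}\ge\dots$ be the eigenvalues of $\Lambda\Lambda'+\Sigma_e$, with orthonormal eigenvectors $\phi_j$. The standardized population components are $g_{j,t}=\phi_j'x_t/\sqrt{\ell_{j,N}}$.

**A.4 (Loadings).**

i) $\ell_{j,N}\to\ell_j\in[\bar h,\infty]$ for each $j$. The $m\times r$ matrix with rows $\phi_j'\Lambda/\sqrt{\ell_{j,N}}$ converges to a matrix $L$.

ii) $\ell_{m+1}<\infty$, and either $\ell_m>\ell_{m+1}$ or $\ell_m=\bar h$.

We always have $\|L\|\le1$ and $\ell_{r+1}=\bar h$. Hence, when $m\ge r$, *every* sequence of loading matrices satisfies A.4 along a subsequence. Eigenvalues may diverge at different rates, stay bounded or coincide, and $\Lambda=0$ is allowed.

The **birth time** of component $j$ is
$$\tau_j=\min\{1,\tau(\ell_j)\}. \tag{2.3}$$

**Example 1.** Let $\Sigma_e=\sigma_e^2I_N$, and let $\mu_j\in[0,\infty]$ be the limit of the $j$th eigenvalue of $\Lambda\Lambda'$. Then $\tau_j=\min\{1,c\sigma_e^4/\mu_j^2\}$. An eigenvalue of order $N^\alpha$ gives $\tau_j=0$ for every $\alpha>0$. A redundant component has $\tau_j=1$.

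Call $j\le m$ *born* at date $t$ if $\tau_j<t/T$. Let $P_t$ project onto the born columns of $U_t$, and let $U_t^\circ$ collect its other columns. Define the $t\times m$ matrix $V_t$ as follows. Its $j$th column is $T^{-1/2}P_t(g_{j,1},\dots,g_{j,t})'$ if $j$ is born, and zero otherwise. This choice of basis removes the rotational indeterminacy across vintages. Put
$$\Delta(s)=\operatorname{diag}\big((s-\tau_j)_+\big)_{j\le m},\qquad\Psi=L\Sigma_{wf}',\qquad\delta=L\beta^0/\sigma .$$
We call $s\in[\pi_0,1]$ *regular* if it is not one of $\tau_1,\dots,\tau_m$. In the next two lemmas $t/T\to s$ and $t'/T\to s'$, where $s<s'$ are regular.

**Lemma 1.** *Under A.2–A.4,*
$$V_t'V_{t'}\to_p\Delta(s),\qquad T^{-1/2}V_{t'}'Z_t\to_p(s/s')\,\Delta(s')\,(\Psi,\ L).$$
*Both statements also hold with $t'=t$ and $s'=s$.*

**Lemma 2.** *Under A.2–A.4, $T^{-1/2}U_t^{\circ\prime}Z_t\to_p0$ and $U_t^{\circ\prime}U_{t'}^\circ\to_p0$.*

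**Proofs:** Supplement, Section S2.

The first limit in Lemma 1 is the covariance of a Brownian motion started at $\tau_j$. Lemma 2 says that an unborn component is completely replaced as data accumulate.

#### 2.2.1 Predictors Uncorrelated with the Factors

Let $s_j=\max\{\pi_0,\tau_j\}$ and $v=\sum_{j\le m}\log(s_j/\pi_0)$.

**Theorem 1.** *Suppose A.1–A.4 hold and $\Sigma_{wf}=0$. Let $B_1,\dots,B_m$ be independent processes. Each $B_j$ is zero on $[0,\tau_j]$ and thereafter is a Brownian motion with unit variance and drift $\delta_j$. Let $\xi\sim\mathcal N(0,1)$ be independent of them. Then the statistics have limit*
$$\Gamma_1=\sum_{j=1}^m\int_{s_j}^1\frac{B_j(s)\,dB_j(s)}{s}+\sqrt{\Omega+v}\;\xi,\qquad \Gamma_2=\sum_{j=1}^m\int_{s_j}^1\frac{B_j(s)^2}{s(s-\tau_j)}\,ds+v,$$
*where*
$$\Omega=\sum_{j=1}^m\int_{s_j}^1\frac{\tau_jB_j(s)^2}{s^2(s-\tau_j)}\,ds .$$

**Proof:** Supplement, Section S3.2.

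Under the null, the loadings, the cross-sectional dependence and the ratio $N/T$ enter only through $\tau_1,\dots,\tau_m$. The dynamics of the factors do not enter at all. If all birth times are zero, we recover (2.2). If all equal one, ENC-t is asymptotically standard normal and MSE-t is asymptotically $\mathcal N(-\sqrt v/2,1)$.

#### 2.2.2 Predictors Correlated with the Factors

Let $\Theta(s)=\int_{\pi_0}^s\Delta(x)\,dx/x$. Let $(A,B,C)$ be a Gaussian process on $[\pi_0,1]$ with values in $\mathbb R^m\times\mathbb R^m\times\mathbb R^p$. Its means are $\Theta(s)\delta$, $\Delta(s)\delta$ and $s\Sigma_{wf}\beta^0/\sigma$. With $s_*=\min\{s,s'\}$, its covariances are
$$\begin{aligned}
&\operatorname{Cov}(A(s),A(s'))=\operatorname{Cov}(A(s),B(s'))=\Theta(s_*),&&\operatorname{Cov}(A(s),C(s'))=\Theta(s_*)\Psi,\\
&\operatorname{Cov}(B(s),B(s'))=\Delta(s_*),&&\operatorname{Cov}(B(s),C(s'))=(s_*/s)\Delta(s)\Psi,\\
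&\operatorname{Cov}(C(s),C(s'))=s_*I_p .
\end{aligned}$$
These arise in the proof as limits of Gram matrices, so the process exists. Future increments of $(A,C)$ are independent of the past of $(A,B,C)$, so Itô integrals against $A$ and $C$ are well defined. Set
$$Q(s)=\Delta(s)-\frac{\Delta(s)\Psi\Psi'\Delta(s)}s,\qquad h(s)=Q(s)^+\Big[B(s)-\frac{\Delta(s)\Psi C(s)}s\Big].$$

**Theorem 2.** *Under A.1–A.4, the statistics have limit*
$$\Gamma_1=\int_{\pi_0}^1h(s)'\Big[dA(s)-\frac{\Delta(s)\Psi}{s}\,dC(s)\Big]+\sqrt v\,\xi,\qquad\Gamma_2=\int_{\pi_0}^1\frac{h(s)'Q(s)h(s)}{s}\,ds+v,$$
*where $\xi\sim\mathcal N(0,1)$ is independent of $(A,B,C)$.*

**Proof:** Supplement, Section S3.1.

### 2.3 Feasible Critical Values

Using all $T$ eigenvalues of $S_T$, including any zeros, define
$$\widehat\tau_j=1-\frac{\big[\sum_{i=m+1}^T(\lambda_{j,T}-\lambda_{i,T})^{-1}\big]^2}{T\sum_{i=m+1}^T(\lambda_{j,T}-\lambda_{i,T})^{-2}}\in[0,1],\qquad j\le m. \tag{2.4}$$
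This is a spectral plug-in estimator of the kind used by Nadakuditi (2014) and Dey and Lee (2019). It has no tuning parameter and does not require deciding which components are separated from the noise.

**Algorithm 1.** Compute the upper-tail $p$-value of a statistic from one of the following distributions.

(a) If $\Sigma_{wf}=0$, use the law in Theorem 1 with $\delta=0$ and $\tau_j=\widehat\tau_j$.

(b) In general, use the distribution obtained by replacing the dependent variables $y_{l+1}$ by i.i.d. $\mathcal N(0,1)$ draws. Keep the regressors $w_l$ and *every vintage* $\widehat F_t$ fixed.

Option (b) applies the fixed-regressor idea of Clark and McCracken (2012) to the sequence of vintages.

**Theorem 3.** *Under A.1–A.4, $\widehat\tau_j\to_p\tau_j$ for all $j\le m$. For each of the four statistics, the limiting null distribution is continuous. The $p$-value of Algorithm 1 differs by $o_p(1)$ from the $p$-value based on that distribution, for every $\beta^0$. If $m\ge r$, then under the null and A.1–A.3 alone, for every $a\in(0,1)$,*
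$$\sup_{\Lambda\in\mathbb R^{N\times r}}\big|\mathbb P_\Lambda(p\text{-value}\le a)-a\big|\to0 .$$

**Proof:** Supplement, Section S4.

## 3 Size and Power Summary

Let
$$I_\tau=\sum_{j=1}^m\iint_{s_j<s<s'<1}\frac{s-\tau_j}{s'-\tau_j}\,\frac{ds\,ds'}{ss'} .$$
This quantity is strictly decreasing in each $\tau_j\in[0,1]$.

**Corollary 1.** *In the setting of Theorem 1:*

*(i) Under the null, the limit of ENC-F has mean $0$, variance $m\log(1/\pi_0)$ and third moment $6I_\tau$. The limit of MSE-F has mean $-m\log(1/\pi_0)$ and variance $4m\log(1/\pi_0)-4I_\tau$.*

*(ii) Each of these two limits is a Clark–McCracken law, for some number of regressors, if and only if $\ell_m=\infty$.*

*(iii) Under local alternatives, the limit of MSE-F equals*
$$\|B(1)\|^2-\|B(\pi_0)\|^2/\pi_0+m\log\pi_0-\Omega+2\sqrt{\Omega+v}\,\xi, \tag{3.1}$$
*and its mean is*
$$\sum_{j=1}^m\delta_j^2\int_{\pi_0}^1\Big(1-\frac{\tau_j}s\Big)_+ds-m\log(1/\pi_0). \tag{3.2}$$

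**Proof:** Supplement, Section S3.2.

With zero birth times, the last two terms of (3.1) vanish. What remains is the representation of MSE-F through two in-sample Wald statistics due to Hansen and Timmermann (2015). With positive birth times that equivalence fails. Formula (3.2) shows that weaker loadings reduce the benefit of a component and leave its cost unchanged.

**Example 2.** Take $m=2$. Under (2.2), MSE-F converges to $\sqrt{1-\pi_0}\,(\chi_2^2-\tilde\chi_2^2)+2\log\pi_0$, with independent chi-squared variables (Hansen and Timmermann, 2015). The 5% critical value is therefore $2\sqrt{1-\pi_0}\log10+2\log\pi_0$. If $\tau_1=\tau_2=1$, the asymptotic size of this test is
$$1-\Phi\Big(\log10\,\sqrt{\frac{1-\pi_0}{2\log(1/\pi_0)}}\Big).$$
This equals 8.3%, 11.6% and 15.4% for $\pi_0=0.5$, $0.25$ and $0.1$. It tends to 50% as $\pi_0\to0$.

**Remark 1.** We allow far more general loadings than Gonçalves et al. (2017) and Margaritella and Stauskas (2024), but we assume more about the errors and about $N/T$. The proof uses rotational invariance of the idiosyncratic errors in the time dimension. It does not cover non-Gaussian or serially correlated idiosyncratics, or conditionally heteroskedastic forecast errors.

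## 4 Conclusion

For an autoregressive benchmark, the effect of loading strength on the null distribution of a recursive forecast comparison is summarized by one birth time per component. The resulting laws connect the Clark–McCracken distribution, for diverging eigenvalues, to the normal distribution, for pure noise. Since the birth times can be estimated, the forecaster needs only an upper bound on the number of factors to obtain valid critical values.

# Mathematical Supplement

## S1 Notation and Preliminaries

By scale invariance take $\sigma=1$. Let $u$ and $\varepsilon$ be the vectors with $l$th entries $u_{l+1}$ and $\varepsilon_{l+1}=u_{l+1}+\beta'f_l$. Let $\mathcal D=\sigma(z_l,u_l:l\le T)$. A superscript "$-$" on a matrix with $t$ rows sets row $t$ to zero. Write $a_t=V_t(t)$ and $b_t=U_t^\circ(t)$.

Signs of eigenvectors are fixed by choosing right singular vectors as functions of $X_t'X_t$. Replacing $X_t$ by $OX_t$, with $O$ orthogonal, then multiplies $U_t$ and $V_t$ by $O$. These matrices are $\mathcal F_0$-measurable, and $\max_t\|V_t\|=O_p(1)$. By monotonicity, the convergence in A.2 is uniform in $s$.

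We use three tools.

**(T1) Averaging.** Suppose $\chi_t\ge0$, $\chi_{\lfloor sT\rfloor}\to_p0$ for almost every $s$, and $T^{-1}\sum\chi_t^{k}=O_p(1)$ for some $k>1$. Then $T^{-1}\sum\chi_t\to_p0$. To see this, apply dominated convergence to $\min\{\chi_t,x\}$ and bound the remainder by $x^{1-k}T^{-1}\sum\chi_t^k$. The same holds for double averages.

**(T2) Martingale bounds.** For an $\mathcal F_0$-measurable vector $\alpha$ and symmetric matrix $R$,
$$\mathbb E[(\alpha'u)^8|\mathcal F_0]\le M\|\alpha\|^8,\qquad\mathbb E[(u'Ru-\operatorname{tr}R)^2|\mathcal F_0]\le M\|R\|_F^2 .$$
The first bound follows from the inequalities of Burkholder and Minkowski. For the second, the centred diagonal part and the off-diagonal part are each sums of martingale differences. For $\mathcal F_t$-measurable $\chi_t$, Lenglart's inequality gives
$$\mathbb P\Big(\Big|\sum\chi_tu_{t+1}\Big|>x\Big)\le x'/x^2+\mathbb P\Big(\sum\chi_t^2>x'\Big).$$

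**(T3) The noise spectrum.** For $s\in(0,1]$ let
$$\psi_s(\zeta)=s\zeta+c\int\frac{x\zeta}{\zeta-x}\,dH(x),\qquad\text{so that}\qquad\psi_s'(\zeta)=s-\tau(\zeta).$$
By A.3 iv), a unique $\zeta_s>\bar h$ solves $\tau(\zeta_s)=s$. Put $\lambda_+(s)=\psi_s(\zeta_s)=\min_{\zeta>\bar h}\psi_s(\zeta)$, which is strictly increasing in $s$.

Let $Y$ have $t\sim sT$ i.i.d. centred Gaussian rows of dimension $N-O(1)$, with covariance satisfying A.3 iii). We use the following published facts (Silverstein, 1995; Silverstein and Choi, 1995; Bai and Silverstein, 1998).

- The measure putting mass $1/T$ on each eigenvalue of $YY'/T$ converges weakly, in probability, to a measure $\nu_s$ of mass $s$.
- Its transform $\gamma_s(\omega)=\int(\omega-x)^{-1}\nu_s(dx)$ satisfies $\omega=\psi_s(1/\gamma_s(\omega))$ for non-real $\omega$. Also $\gamma_s(\psi_s(\zeta))=1/\zeta$ for $\zeta>\zeta_s$.
- $\max\operatorname{supp}\nu_s=\lambda_+(s)$, and $\|YY'\|/T\to_p\lambda_+(s)$.

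Since $X_t-E_t$ has rank at most $r$, the eigenvalue measure of $S_t$ also converges to $\nu_s$. Differentiation gives
$$-\gamma_s'(\psi_s(\zeta))=\frac1{\zeta^2(s-\tau(\zeta))},\qquad\zeta>\zeta_s. \tag{S.1}$$
Because $\psi_s''(\zeta_s)>0$, this implies $-\gamma_s'(\lambda_+(s)+\eta)\asymp\eta^{-1/2}$ as $\eta\downarrow0$. Therefore
$$\limsup_{\epsilon\downarrow0}\ \epsilon^{-2}\,\nu_s\big((\lambda_+(s)-\epsilon,\lambda_+(s)]\big)=\infty, \tag{S.2}$$
since a finite upper limit would make that derivative $O(\log(1/\eta))$.

## S2 Theoretical Results I: PCA

### S2.1 Proof of Lemma 1

We also prove that, for every fixed $j$ and every $s\in[\pi_0,1]$,
$$\lambda_{j,t}\to_p\psi_s(\max\{\ell_j,\zeta_s\}),\qquad\text{where }\psi_s(\infty)=\infty. \tag{S.3}$$

**Step 1: Gaussian rows, one date.** Suppose first that the $z_l$ are i.i.d. $\mathcal N(0,\Sigma_z)$. Let $q\le r$ be the number of $\ell_j$ exceeding $\bar h$. Let $G$ be the $t\times q$ matrix of the first $q$ population components, with columns $G_j$, and let $D=\operatorname{diag}(\ell_{j,N})_{j\le q}$. Then
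$$S_t=(GDG'+YY')/T,\qquad Z_t=G\,\Xi_N+\bar Z .$$
Here $G$ has i.i.d. standard normal entries and is independent of $(Y,\bar Z)$. Tool (T3) applies to $Y$. The matrix $\Xi_N$ is bounded, and its rows with index $j\le m$ converge to those of $(\Psi,L)$.

Let $R=(\omega-YY'/T)^{-1}$, with $\omega$ non-real or $\omega>\lambda_+(s)$. Conditional on $(Y,\bar Z)$, the following forms have variance $O_p(1/T)$. Hence
$$G'RG/T\to_p\gamma_s(\omega)I_q,\qquad\bar Z'RG/T\to_p0 .$$

For real $\omega>\|YY'\|/T$, the number of eigenvalues of $S_t$ above $\omega$ equals the number of positive eigenvalues of $G'RG/T-D^{-1}$. Take $\omega=\psi_s(\zeta)$, with $\zeta>\zeta_s$ different from all $\ell_j$. This number then converges to $\#\{j:\ell_j>\zeta\}$. Convergence of the eigenvalue measure gives $\lambda_{j,t}\ge\lambda_+(s)-o_p(1)$. This proves (S.3).

For non-real $\omega$ we have the identity
$$(\omega-S_t)^{-1}G=RG\,(D^{-1}-G'RG/T)^{-1}D^{-1}.$$
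The constant function and the functions $(\omega-x)^{-1}$ span a dense subspace of $C[0,\infty]$. We obtain two weak limits on $[0,\infty]$, in probability:
$$T^{-1}G'\mathbf 1\{S_t\in\cdot\}G\to\operatorname{diag}(\rho_1,\dots,\rho_q),\qquad T^{-1}\bar Z'\mathbf 1\{S_t\in\cdot\}G\to0 .$$
If $\ell_j=\infty$, then $\rho_j$ is a point mass $s$ at infinity. Otherwise $\rho_j$ has mass $s$ on $[0,\infty)$ and transform $\gamma_s/(1-\ell_j\gamma_s)$.

Let $j$ be born and $\ell_j<\infty$. At $\omega=\psi_s(\zeta)$ the transform equals $1/(\zeta-\ell_j)$. Above $\lambda_+(s)$, therefore, $\rho_j$ is a single atom at $\psi_s(\ell_j)$, with mass $\psi_s'(\ell_j)=s-\tau_j$. It has no other atom. Indeed, an atom at $x$ forces $\gamma_s(x+i\eta)\to1/\ell_j$ as $\eta\downarrow0$, and then $x=\psi_s(\ell_j)$ by (T3).

For regular $s$, (S.3) and A.4 ii) give a positive gap between the limit of the last born eigenvalue and the limit of the next one. Take $x_0$ in this gap. Then $P_t=\mathbf 1\{S_t>x_0\}$ with probability tending to one. Consequently, for born $j$ and all $i\le q$,
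$$G_j'P_tG_i/T\to_p(s-\tau_j)\mathbf 1\{i=j\},\qquad G_j'P_t\bar Z/T\to_p0. \tag{S.4}$$
This proves the lemma for $t'=t$. Since $\rho_j$ has no atom in $[0,x_0]$, we also obtain
$$\max_o\,(o'G_j)^2/T\to_p0, \tag{S.5}$$
where $o$ ranges over the unit eigenvectors of $S_t$ with $P_to=0$.

**Step 2: Gaussian rows, two dates.** Let $X^0$ be $X_{t'}$ expressed in an eigenbasis of $S_{t'}$, so that $X^0X^{0\prime}$ is diagonal. Let $O$ be Haar orthogonal, and let $\mathcal E$ be diagonal with i.i.d. symmetric signs. Take both independent of each other and of the data. By rotational invariance, $O\mathcal EX^0$ has the law of $X_{t'}$.

In this representation $S_{t'}$, its minor $S_t$, and the projections $P_t,P_{t'}$ do not depend on $\mathcal E$. The columns $o_i$ of $O$ are eigenvectors of $S_{t'}$. The coordinates $o_i'G_j$ carry independent signs, where $G_j$ now has $t'$ entries. Averaging over $\mathcal E$ gives, for $j$ born at $t'$,
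$$\mathbb E_{\mathcal E}\,\frac{\|P_t(I-P_{t'})G_j\|^2}T=\sum_{i:\,P_{t'}o_i=0}\|P_to_i\|^2\,\frac{(o_i'G_j)^2}T\le m\max_{i:\,P_{t'}o_i=0}\frac{(o_i'G_j)^2}T .$$
By (S.5) this tends to zero. Thus $P_tP_{t'}G_j=P_tG_j+o_p(\sqrt T)$, and (S.4) yields $V_t'V_{t'}\to_p\Delta(s)$.

The joint law of $(V_{t'},Z_{t'})$ is invariant under left rotations. If $\Pi$ projects onto the first $t$ coordinates, then for bounded vectors $\alpha,\tilde\alpha$,
$$\alpha'O'\Pi O\tilde\alpha=(t/t')\,\alpha'\tilde\alpha+O_p(T^{-1/2}).$$
The second assertion therefore follows from Step 1 at date $t'$.

**Step 3: General factors and predictors.** Draw an independent matrix $\widetilde Z$ with $t'$ i.i.d. $\mathcal N(0,\Sigma_z)$ rows. Split the rows into the blocks $\{1,\dots,t\}$ and $\{t+1,\dots,t'\}$, omitting the second if $t'=t$. On block $b$, choose an orthogonal $O_b$, depending only on $(Z,\widetilde Z)$, with
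$$O_b\widetilde Z_b(\widetilde Z_b'\widetilde Z_b)^{-1/2}=Z_b(Z_b'Z_b)^{-1/2}.$$
This is possible with probability tending to one. Otherwise take $O_b=I$.

Let $O$ be the resulting block-diagonal matrix. Put $Z^*=O\widetilde Z=(W^*,F^*)$ and $X^*=F^*\Lambda'+E$. By A.2, $\|Z^*-Z\|=o_p(\sqrt T)$. Since $\|\Lambda'\phi_j\|^2\le\ell_{j,N}$, we also have $\|G^*-G\|=o_p(\sqrt T)$.

The matrix $O'E$ has the law of $E$ and is independent of $\widetilde Z$. Hence $O'(Z^*,X^*)$ follows the model of Steps 1 and 2. The quantities in the lemma and in (S.3) are invariant under block rotations, so the conclusions hold for $(Z^*,X^*)$.

It remains to compare $X$ and $X^*$, although $\|\Lambda\|$ may diverge. At either date define
$$J=I+(F-F^*)(F^{*\prime}F^*)^{-1}F^{*\prime}.$$
Then $\|J-I\|\to_p0$ and $X=JX^*+(I-J)E$, where $\|E\|=O_p(\sqrt T)$. The map $\mathcal X\mapsto(I+\mathcal X\mathcal X')^{-1}$ is 1-Lipschitz in spectral norm, by the resolvent identity and the bound $\|(I+\mathcal X\mathcal X')^{-1}\mathcal X\|\le1/2$. Moreover,
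$$(I+JS^*J')^{-1}=J'^{-1}\big((J'J)^{-1}+S^*\big)^{-1}J^{-1}=(I+S^*)^{-1}+o_p(1).$$
Hence $\|(I+S)^{-1}-(I+S^*)^{-1}\|\to_p0$. Weyl's inequality transfers (S.3) to $S$. The Davis–Kahan theorem, applied to these resolvents with the gap from Step 1, gives $\|P-P^*\|\to_p0$. Thus $\|V-V^*\|\to_p0$ at both dates. ∎

### S2.2 Proof of Lemma 2

We begin with a deterministic inequality. Let $\mathcal X$ be a matrix and $\alpha$ a unit vector, and put $\mathcal X_0=\mathcal X(I-\alpha\alpha')$. Let $\varphi$ be a unit eigenvector of $\mathcal X'\mathcal X$ with eigenvalue $\lambda$. Projecting the eigenvalue equation orthogonally to $\alpha$ gives
$$(\alpha'\varphi)\,\mathcal X_0'\mathcal X\alpha=(\lambda-\mathcal X_0'\mathcal X_0)(I-\alpha\alpha')\varphi .$$
Suppose $|\lambda-\lambda_+|\le\epsilon<\lambda_+/2$. Let $\mathcal R$ and $\mathcal L$ be the right and left singular spaces of $\mathcal X_0$ for squared singular values in $[\lambda_+-\epsilon,\lambda_++\epsilon]$. Projecting the last display onto $\mathcal R$ yields
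$$(\alpha'\varphi)^2\,\|P_{\mathcal L}\mathcal X\alpha\|^2\le8\epsilon^2/\lambda_+. \tag{S.6}$$

In both applications below, $\varphi$ belongs to an unborn component, and $\nu,\lambda_+$ refer to its date. Thus $\lambda\to_p\lambda_+$ by (S.3), and
$$\dim\mathcal L/T\ge\nu((\lambda_+-\epsilon,\lambda_+])-o_p(1).$$
We verify the following property for all small $\epsilon$, with probability tending to one.

(∗) Conditional on a $\sigma$-field that determines $\alpha$ and $\mathcal X_0$, the vector $\mathcal X\alpha$ is Gaussian. Its variance is at least $c_0/T$ in every unit direction of a subspace of $\mathcal L$ of codimension at most $r$. The constant $c_0>0$ does not depend on $\epsilon$.

Given (∗), $\|P_{\mathcal L}\mathcal X\alpha\|^2$ stochastically dominates $(c_0/T)\chi^2_{\dim\mathcal L-r}$, whatever the conditional mean. By (S.6), with probability tending to one,
$$(\alpha'\varphi)^2\le\frac{M\epsilon^2}{\nu((\lambda_+-\epsilon,\lambda_+])}.$$
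Then (S.2) implies $\alpha'\varphi\to_p0$.

*First assertion.* Take $\mathcal X=X_t'/\sqrt T$. Let $\alpha$ be a normalized column of $Z_t$ and $\varphi$ a column of $U_t^\circ$. Conditional on $\mathcal D$ and $(I-\alpha\alpha')E_t$, the vector $\mathcal X\alpha$ is Gaussian with covariance $\Sigma_e/T$. So (∗) holds.

*Second assertion.* Take $\mathcal X=X_{t'}/\sqrt T$. Let $\alpha$ and $\varphi$ be right singular vectors of $X_t$ and $X_{t'}$ with unborn indices $i$ and $j$. The inner product of the corresponding left singular vectors is $(\lambda_{i,t}/\lambda_{j,t'})^{1/2}\alpha'\varphi$, so it suffices to verify (∗).

Condition on $\mathcal D$, on $E_t$, and on $(I-\alpha\alpha')e_l$ for $t<l\le t'$. The last $t'-t$ entries of $\mathcal X\alpha$ are then independent Gaussian variables. Each has variance $1/(T\alpha'\Sigma_e^{-1}\alpha)\ge1/(MT)$.

Let $x\in\mathcal R$ be a unit vector orthogonal to the first $r$ right singular vectors of $X_t$. Then $x\perp\alpha$, so $\mathcal X_0x=\mathcal Xx$. This vector has squared norm at least $\lambda_+(s')-\epsilon$. Its first $t$ entries have squared norm at most $\lambda_{r+1,t}$, which converges to $\lambda_+(s)<\lambda_+(s')$. For small $\epsilon$, a fixed positive share of its squared norm therefore lies in the last $t'-t$ entries. The vectors $\mathcal X_0x$ span the subspace required in (∗). ∎

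### S2.3 The Last Rows of the Vintages

Let $\check z_l=(z_l',u_{l+1})'$. By A.1, these vectors satisfy the conditions of A.2 with limit $\check\Sigma=\operatorname{diag}(\Sigma_z,1)$. Let $\mathcal O_t$ be the group of orthogonal $t\times t$ matrices that fix the columns of $\check Z_t$. Conditional on $\mathcal D$, rotating the first $t$ rows of $E$ by $O\in\mathcal O_t$ preserves its law and sends $X_t$ to $OX_t$.

Call a random vector $\alpha_t\in\mathbb R^t$ *equivariant* if this operation sends it to $O\alpha_t$. Examples are the columns of $U_t$, $V_t$ and $Z_t/\sqrt T$, and the first $t$ entries of a column of $V_{t'}$ with $t'\ge t$.

**Lemma 3.** *Assume A.1–A.3, and let $\alpha_t,\tilde\alpha_t$ be equivariant.*

*(i) On a $\mathcal D$-measurable event of probability tending to one, for all $k_0\le t<T$ and $l\le t$,*
$$\mathbb E\big[\alpha_t(l)^8\,\big|\,\mathcal D,\|\alpha_t\|\big]\le M\|\alpha_t\|^8\,(1+\|\check z_l\|^8)/T^4 .$$

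*(ii) Suppose $T^{-1}\sum(\|\alpha_t\|^8+\|\tilde\alpha_t\|^8)=O_p(1)$. Suppose also that, at $t=\lfloor sT\rfloor$ and for all but finitely many $s$, the quantities $\alpha_t'\tilde\alpha_t$, $\check Z_t'\alpha_t/\sqrt T$ and $\check Z_t'\tilde\alpha_t/\sqrt T$ converge in probability to $\kappa(s)$, $n(s)$ and $\tilde n(s)$. If these limits are nonrandom, bounded and piecewise continuous, then*
$$\sum_{k_0\le t<sT}\alpha_t(t)\tilde\alpha_t(t)\to_p\int_{\pi_0}^s\frac{\kappa(x)}x\,dx .$$

**Proof.** Let $\mathcal H_t$ be generated by $\mathcal D$, $E_t'E_t$, $\check Z_t'E_t$ and $e_{t+1},\dots,e_T$. Then $\mathcal H_t\subset\mathcal H_{t-1}$. Given $\mathcal H_t$, the matrix $E_t$ is uniform on its $\mathcal O_t$-orbit. Let $\check P$ project onto the columns of $\check Z_t$. Then $\check P\alpha_t$ and $\|\alpha_t\|$ are $\mathcal H_t$-measurable. The vector $(I-\check P)\alpha_t$ is conditionally uniform on a sphere in a space of dimension $t-p-r-1$.

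With probability tending to one, $\check P_{ll}\le M\|\check z_l\|^2/T$ for all $t\ge k_0$ and $l\le t$. Part (i) follows from $|(\check P\alpha_t)(l)|^2\le\check P_{ll}\|\alpha_t\|^2$ and the moments of the uniform distribution on a sphere. The bound also holds conditional on $\mathcal H_t$.

For (ii), the product $\alpha_t(t)\tilde\alpha_t(t)$ is invariant under $\mathcal O_{t-1}$ and hence $\mathcal H_{t-1}$-measurable. Its conditional mean given $\mathcal H_t$ is
$$(\check P\alpha_t)(t)\,(\check P\tilde\alpha_t)(t)+(1-\check P_{tt})\,\frac{\alpha_t'(I-\check P)\tilde\alpha_t}{t-p-r-1}. \tag{S.7}$$
The centred products are martingale differences in reversed time. By (i) and Hölder's inequality, their conditional variances sum to at most
$$MT^{-2}\sum\|\alpha_t\|^2\|\tilde\alpha_t\|^2(1+\|\check z_t\|^4)=O_p(1/T).$$
Their sum therefore vanishes by Lenglart's inequality.

By (T1), we may replace the inner products in (S.7) by their limits when summing over $t$. The required moment bound again follows from Hölder's inequality. By A.2, the first terms in (S.7) then sum to $\int n'\check\Sigma^{-1}\tilde n\,x^{-2}dx+o_p(1)$. The second terms sum to $\int(\kappa-n'\check\Sigma^{-1}\tilde n/x)\,x^{-1}dx+o_p(1)$. Adding the two proves (ii). ∎

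Part (i) and Markov's inequality give, for any sequence of origins $t'$,
$$T^3\sum\big(\|U_t(t)\|^8+\|a_t\|^8\big)=O_p(1),\qquad\sum_{l\le t'}\|V_{t'}(l)\|^4\to_p0. \tag{S.8}$$
By (T2), inner products of $u/\sqrt T$ with $\mathcal F_0$-measurable vectors of norm $O_p(1)$ vanish. So part (ii) and Lemma 1 give, when $t'/T\to s'$ with $s'$ regular,
$$\sum_{t<sT}a_ta_t'\to_p\Theta(s),\quad\sum_{t<sT}a_tV_{t'}(t)'\to_p\Theta(\min\{s,s'\}),\quad\sum_{t<sT}\frac{a_tz_t'}{\sqrt T}\to_p\Theta(s)(\Psi,L). \tag{S.9}$$

## S3 Theoretical Results II: Limit Distributions

### S3.1 Proof of Theorem 2

We show that $(\sum\widehat u_{1,t+1}d_t,\ \sum d_t^2)\to_d(\Gamma_1,\Gamma_2)$, and then treat the denominators.

**Step 1: A moment bound.** Let $\mathcal P_t$ project onto the columns of $W_t^-$. For any basis $\mathcal U$ of the column space of $U_t$, the Frisch–Waugh–Lovell theorem gives
$$d_t=\tilde a'\,(\widetilde{\mathcal U}'\widetilde{\mathcal U})^{-1}\widetilde{\mathcal U}'\varepsilon, \tag{S.10}$$
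where
$$\widetilde{\mathcal U}=(I-\mathcal P_t)\,\mathcal U^-,\qquad\tilde a=\mathcal U(t)-\mathcal U'W_t^-(W_t^{-\prime}W_t^-)^{-1}w_t .$$
For $\mathcal U=U_t$ we have $\widetilde{\mathcal U}'\widetilde{\mathcal U}=I-U_t(t)U_t(t)'-U_t'\mathcal P_tU_t$. By (S.8), $\max_t\|U_t(t)\|\to_p0$.

Let $P_{F_t}$ project onto the columns of $F_t$. By A.2, $\|\mathcal P_tP_{F_t}\|\to_p\|\Sigma_{wf}\|<1$ uniformly in $t$. Invariance under the rotations that fix $F_t$ gives
$$\mathbb E\big[\|\mathcal P_t(I-P_{F_t})U_t\|^4\,\big|\,\mathcal D\big]\le M/T^2 .$$
By a union bound, this norm vanishes uniformly in $t$. Hence the inverse in (S.10) is uniformly bounded with probability tending to one. It follows that, with probability tending to one and for all $t$,
$$\sqrt T|d_t|\le M\big(\sqrt T\|U_t(t)\|+\|w_t\|\big)\big(\|U_t^{-\prime}u\|+\|F_T\beta\|+\max_{l\ge k_0}\|\mathcal P_lu\|\big).$$
The last two terms are $O_p(1)$, by A.2 and Doob's inequality. By (S.8), (T2) and Hölder's inequality,
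$$T\sum d_t^4=O_p(1). \tag{S.11}$$

Define $B_t=V_t^{-\prime}\varepsilon$ and $C_t=W_t^{-\prime}\varepsilon/\sqrt T$. By the martingale functional central limit theorem, $C_{\lfloor sT\rfloor}$ converges weakly to a continuous process. Since
$$\widehat u_{1,t+1}=\varepsilon_{t+1}-T^{-1/2}w_t'(W_t^{-\prime}W_t^-/T)^{-1}C_t, \tag{S.12}$$
we have $\sum(\widehat u_{1,t+1}-u_{t+1})^2=O_p(1)$ and $\max_t|\widehat u_{1,t+1}-u_{t+1}|\to_p0$.

Lenglart's and the Cauchy–Schwarz inequalities now give a *replacement principle*. Suppose $d_t$ is changed by $\mathcal F_t$-measurable amounts whose sum of squares is small in probability. Then the changes in $\sum\widehat u_{1,t+1}d_t$ and $\sum d_t^2$ are small in probability.

**Step 2: The unborn components.** Let $K_{tl}=b_t'U_t^\circ(l)$ for $l<t$ and $k_0\le t<T$, and let $K_{tl}=0$ otherwise. Put
$$d_t^\circ=(Ku)_t=b_t'U_t^{\circ-\prime}u .$$
By the Cauchy–Schwarz inequality,
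$$\|K\|^4\le\|KK'\|_F^2\le\Big(T\sum\|b_t\|^4\Big)\Big(T^{-2}\sum_{t,t'}\|U_t^{\circ-\prime}U_{t'}^{\circ-}\|^4\Big)^{1/2}.$$
The first factor is $O_p(1)$ by (S.8). The second vanishes by Lemma 2, (S.8) and (T1). Thus $\|K\|\to_p0$.

Let $\mathcal I\subset[\pi_0,1]$ be a finite union of intervals, and write $\sum_{\mathcal I}$ for the sum over $t/T\in\mathcal I$. Put
$$v(\mathcal I)=\int_{\mathcal I}\#\{j\le m:\tau_j>s\}\,\frac{ds}s,$$
so that $v([\pi_0,1])=v$. For every $\mathcal F_0$-measurable $\alpha$ with $\|\alpha\|=O_p(1)$, we claim
$$\sum_{\mathcal I}d_t^{\circ2}\to_pv(\mathcal I),\qquad\sum d_t^{\circ4}\to_p0,\qquad\sum_{\mathcal I}\alpha(t)d_t^\circ\to_p0,\qquad\sum_{\mathcal I}\frac{w_td_t^\circ}{\sqrt T}\to_p0. \tag{S.13}$$

Row $t$ of $K$ has squared norm $\|b_t\|^2-\|b_t\|^4$. By Lemma 3(ii), the submatrix $K_{\mathcal I}$ of the selected rows satisfies $\|K_{\mathcal I}\|_F^2\to_pv(\mathcal I)$. Also $\|K_{\mathcal I}'K_{\mathcal I}\|_F\le\|K\|\|K\|_F\to_p0$. The first three claims now follow from (T2) and (S.8).

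The fourth needs a separate argument, because $w_t$ may depend on past errors. The vector $\alpha_t=U_t^\circ U_t^{\circ\prime}u$ is equivariant, and $\mathbb E\|\alpha_t\|^8\le M$ by (T2). By Lemma 2, $\check Z_t'\alpha_t/\sqrt T\to_p0$. Apply Lemma 3(ii) with $\tilde\alpha_t$ a column of $W_t/\sqrt T$. It gives $T^{-1/2}\sum_{\mathcal I}w_t\alpha_t(t)\to_p0$. Finally $\alpha_t(t)=d_t^\circ+\|b_t\|^2u_{t+1}$, and the last term contributes $O_p(T^{-1/2})$.

**Step 3: Approximation away from the birth times.** Fix a small $\eta>0$. Let $\mathcal I_\eta$ be the set of $s\in[\pi_0,1]$ at distance at least $\eta$ from every $\tau_j$. By (S.11), the sum of $d_t^2$ outside $\mathcal I_\eta$ is at most $\sqrt\eta\,O_p(1)$.

Since $\|\Psi\|<1$ and $\Delta(s)\le sI$, we have $Q(s)\ge(1-\|\Psi\|^2)\Delta(s)$. So $Q(s)^+$ is bounded and Lipschitz on each interval of $\mathcal I_\eta$. For $s=t/T\in\mathcal I_\eta$ define
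$$\bar a_t=a_t-\frac{\Delta(s)\Psi w_t}{s\sqrt T},\qquad h_t=Q(s)^+\Big[B_t-\frac{\Delta(s)\Psi C_t}s\Big],\qquad d_t^*=\bar a_t'h_t+d_t^\circ .$$

Fix $s\in\mathcal I_\eta$ and let $t/T\to s$. By Lemma 1, the born columns of $V_t$ together with $U_t^\circ$ form a basis $\mathcal U$ with probability tending to one. Omit the zero coordinates of the born block. Lemmas 1 and 2 and (S.8) give
$$\widetilde{\mathcal U}'\widetilde{\mathcal U}\to_p\begin{pmatrix}Q(s)&0\\0&I\end{pmatrix},\qquad\sqrt T\,\tilde a=\sqrt T\begin{pmatrix}\bar a_t\\b_t\end{pmatrix}+o_p(1),$$
$$\widetilde{\mathcal U}'\varepsilon=\begin{pmatrix}B_t-\Delta(s)\Psi C_t/s\\U_t^{\circ-\prime}u\end{pmatrix}+o_p(1).$$
All these terms are $O_p(1)$, by Lemma 3(i) and (T2). Hence (S.10) gives $\sqrt T(d_t-d_t^*)\to_p0$. The bound (S.11) holds for $d_t^*$ on $\mathcal I_\eta$ by the same use of Hölder's inequality. By (T1),
$$\sum_{\mathcal I_\eta}(d_t-d_t^*)^2\to_p0 .$$

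**Step 4: Discretization.** Partition $\mathcal I_\eta$ into intervals $\mathcal I_i$ of length at most $\varrho$, with left endpoints $s^{(i)}$ and first dates $t_i$. For $t/T\in\mathcal I_i$ write $\underline t=t_i$. Then
$$\sum_{\mathcal I_\eta}\big[\bar a_t'(h_t-h_{\underline t})\big]^2\le\Big(T\sum_{\mathcal I_\eta}\|\bar a_t\|^4\Big)^{1/2}\Big(\frac1T\sum_{\mathcal I_\eta}\|h_t-h_{\underline t}\|^4\Big)^{1/2}.$$
The first factor is $O_p(1)$. For the second, (T2) gives
$$\mathbb E\big[\|B_t-B_{\underline t}\|^4\,\big|\,\mathcal F_0\big]\le M(1+\|F_T\beta\|^4)\,\|V_t^--V_{\underline t}^-\|_F^4 .$$
By Lemma 1,
$$\|V_t^--V_{\underline t}^-\|_F^2\to_p\operatorname{tr}[\Delta(s)-\Delta(s^{(i)})]\le m\varrho,$$
and these norms are $O_p(1)$ uniformly in $t$. The process $C_t$ is asymptotically equicontinuous, and the coefficients defining $h_t$ are Lipschitz. The second factor therefore vanishes in probability as $T\to\infty$ and then $\varrho\to0$.

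By the replacement principle, we may use $\bar a_t'h_{\underline t}+d_t^\circ$ in place of $d_t$. By the Cauchy–Schwarz inequality and equicontinuity, we may also replace (S.12) on $\mathcal I_i$ by $\varepsilon_{t+1}-T^{-1/2}w_t'C_{t_i}/s^{(i)}$.

**Step 5: The central limit theorem.** The limits in (S.9), (S.13) and A.2 extend to sums with continuous deterministic weights, by approximation with step functions. In particular,
$$\sum_{\mathcal I_i}\bar a_t\bar a_t'\to_p\int_{\mathcal I_i}\frac{Q(s)}s\,ds,\qquad\sum_{\mathcal I_i}\frac{\bar a_tw_t'}{\sqrt T}\to_p0,\qquad\sum_{\mathcal I_i}\bar a_td_t^\circ\to_p0 .$$
Together with (S.13), this shows that the two discretized sums equal, up to $o_p(1)$,
$$\sum_ih_{t_i}'\sum_{\mathcal I_i}\bar a_t\varepsilon_{t+1}+\sum_{\mathcal I_\eta}d_t^\circ u_{t+1}\qquad\text{and}\qquad\sum_ih_{t_i}'\Big(\int_{\mathcal I_i}\frac{Q(s)}s\,ds\Big)h_{t_i}+v(\mathcal I_\eta). \tag{S.14}$$

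Consider the finite collection
$$B_{t_i},\qquad C_{t_i},\qquad\sum_{\mathcal I_i}a_t\varepsilon_{t+1},\qquad\sum_{\mathcal I_i}\bar a_t\varepsilon_{t+1},\qquad\sum_{\mathcal I_\eta}d_t^\circ u_{t+1}.$$
The parts involving $\beta'f_t$ converge to the means specified in Section 2.2.2, by Lemma 1, A.2 and (S.9). The parts involving $u_{t+1}$ are sums of $\mathcal F_t$-martingale differences, because every vintage is $\mathcal F_0$-measurable.

The conditional covariances of these sums are Gram matrices of their coefficients. By Lemma 1, A.2 and (S.9), they converge to the covariances implied by Section 2.2.2. By (S.13), the last sum has limiting variance $v(\mathcal I_\eta)$ and zero limiting covariance with the others. The fourth powers of all coefficients sum to $o_p(1)$, by (S.8), A.2 and (S.13).

The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) therefore applies. It shows that (S.14) converges in distribution to
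$$\sum_ih(s^{(i)})'\int_{\mathcal I_i}\Big[dA-\frac{\Delta\Psi}s\,dC\Big]+\sqrt{v(\mathcal I_\eta)}\,\xi,\qquad\sum_ih(s^{(i)})'\Big(\int_{\mathcal I_i}\frac Qs\,ds\Big)h(s^{(i)})+v(\mathcal I_\eta).$$

The process $h$ is mean-square continuous on $\mathcal I_\eta$. The vector $B(s)-\Delta(s)\Psi C(s)/s$ has covariance $Q(s)$, and its mean is $\Delta(s)$ times a fixed vector. So $\mathbb E[h'Qh]$ is bounded on $[\pi_0,1]$. The last display thus converges in probability to $(\Gamma_1,\Gamma_2)$ as $\varrho\to0$ and then $\eta\to0$. Steps 3 and 4 and the approximation theorem for weak convergence (Billingsley, 1999, Theorem 3.2) give the limit of the two sums.

**Step 6: The denominators.** By (S.11), $\sum d_t^4\to_p0$. Lenglart's inequality then gives $\sum d_t^2(u_{t+1}^2-1)\to_p0$. With the bounds following (S.12), we get
$$\sum c_{1,t}^2=\sum d_t^2+o_p(1),\qquad\widehat\sigma^2\to_p1 .$$
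Since $c_{2,t}=2c_{1,t}-d_t^2$, we also have $\sum c_{2,t}^2=4\sum d_t^2+o_p(1)$. Centring changes these sums by $O_p(1/T)$. Finally $\Gamma_2>0$ almost surely, because either $v>0$ or $h$ is a nondegenerate Gaussian process. The continuous mapping theorem completes the proof. ∎

### S3.2 Proofs of Theorem 1 and Corollary 1

**Theorem 1.** If $\Psi=0$, the pairs $(A_j,B_j)$ are independent across $j$ and have independent increments. For $s>s_j$ we have $h_j=B_j/(s-\tau_j)$. The means and covariances in Section 2.2.2 give
$$dA_j=\Big(1-\frac{\tau_j}s\Big)dB_j+\sqrt{\frac{\tau_j}s\Big(1-\frac{\tau_j}s\Big)}\;dB_j^\perp,$$
where $B^\perp$ is a standard Brownian motion independent of $B$. Substitute this in Theorem 2. The $dB_j$ terms give $\int B_j\,dB_j/s$. Conditional on $B$, the $dB_j^\perp$ terms sum to a centred normal variable with variance $\Omega$. Merging it with $\sqrt v\,\xi$ proves the theorem. ∎

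**Corollary 1.** Under the null, $\mathbb E\Gamma_2=m\log(1/\pi_0)$. For $s_j\le s<s'$,
$$\operatorname{Cov}\big(B_j(s)^2,B_j(s')^2\big)=2(s-\tau_j)^2,\qquad\operatorname{Cov}\Big(\int_{s_j}^1\frac{B_j\,dB_j}x,\ B_j(s')^2\Big)=2\int_{s_j}^{s'}\frac{x-\tau_j}x\,dx .$$
Hence $\operatorname{Var}\Gamma_2=4I_\tau$ and $\operatorname{Cov}(\Gamma_1,\Gamma_2)=2I_\tau$. In the form given in Theorem 2, $\Gamma_1$ is the terminal value of a continuous martingale with quadratic variation $\Gamma_2$. Therefore $\mathbb E\Gamma_1^2=\mathbb E\Gamma_2$ and $\mathbb E\Gamma_1^3=3\,\mathbb E(\Gamma_1\Gamma_2)$. This proves (i).

For (ii), the variance of the ENC-F limit, or the mean of the MSE-F limit, forces the number of regressors to be $m$. The remaining moment determines $I_\tau$. It equals its Clark–McCracken value only if all $\tau_j=0$, that is, if $\ell_m=\infty$. The converse follows from Theorem 1.

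For (iii), Itô's formula gives
$$d(B_j^2/s)=2B_j\,dB_j/s+ds/s-B_j^2\,ds/s^2\qquad\text{on }[s_j,1].$$
Combine this with
$$\frac1{s(s-\tau_j)}-\frac1{s^2}=\frac{\tau_j}{s^2(s-\tau_j)},\qquad\frac{B_j(s_j)^2}{s_j}=\frac{B_j(\pi_0)^2}{\pi_0}$$
to obtain (3.1). Formula (3.2) follows by taking expectations in Theorem 1, using $\mathbb EB_j(s)=\delta_j(s-\tau_j)$ and $\operatorname{Var}B_j(s)=s-\tau_j$ for $s\ge\tau_j$. ∎

## S4 Theoretical Results III: Proof of Theorem 3

**Consistency.** Write $x_i=(\lambda_{j,T}-\lambda_{i,T})^{-1}$ for $i>m$. There are three cases.

If $\ell_j=\infty$, then $\lambda_{j,T}x_i\to_p1$ uniformly in $i$, by (S.3). Thus $\widehat\tau_j\to_p0$.

If $0<\tau_j<1$, then $\lambda_{j,T}\to_p\psi_1(\ell_j)$, which exceeds the limit of $\lambda_{m+1,T}$. By (T3) and (S.1),
$$T^{-1}\sum_ix_i\to_p\frac1{\ell_j},\qquad T^{-1}\sum_ix_i^2\to_p\frac1{\ell_j^2(1-\tau_j)} .$$
Thus $\widehat\tau_j\to_p\tau_j$.

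If $\tau_j=1$, then $\lambda_{j,T}\to_p\lambda_+=\lambda_+(1)$. For each $\eta>0$ we have $T^{-1}\sum_ix_i^2\ge-\gamma_1'(\lambda_++\eta)-o_p(1)$, so this average diverges. Split $\sum_ix_i$ according to whether $\lambda_{i,T}\ge\lambda_+-\epsilon$. Apply the Cauchy–Schwarz inequality to the upper part, and use $x_i\le2/\epsilon$ on the lower part. This gives
$$1-\widehat\tau_j\le2\nu_1([\lambda_+-\epsilon,\lambda_+])+o_p(1).$$
The measure $\nu_1$ has no atom at $\lambda_+$, because $\gamma_1\le1/\zeta_1$ on $(\lambda_+,\infty)$. Letting $\epsilon\downarrow0$ gives $\widehat\tau_j\to_p1$.

**Continuity of the null distributions.** Use the form in Theorem 2. If $v>0$, condition on $(A,B,C)$ and use the density of $\xi$.

Suppose $v=0$, and let $k\in\{0,1/2\}$. Then $\Gamma_1-k\Gamma_2$ is a constant plus an element of the second Wiener chaos. It is not constant. If it were, its increment over $[1-\epsilon,1]$ would equal its conditional mean at time $1-\epsilon$, which has $L^2$ norm $O(\epsilon)$. But the martingale part of that increment has $L^2$ norm of order $\sqrt\epsilon$, and the rest is $O(\epsilon)$.

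It follows that $(\Gamma_1-k\Gamma_2)^2-x^2\Gamma_2$ has a nonzero fourth chaos component for every $x$. Nonconstant elements of a finite sum of Wiener chaoses have densities (Shigekawa, 1980). Hence none of the four limits has an atom.

**Option (a).** Write $B_j(s)=\bar B_j(s-\tau_j)$ for fixed standard Brownian motions $\bar B_j$. After the change of variable $x=s-\tau_j$, each integral in Theorem 1 runs over $[(\pi_0-\tau_j)_+,1-\tau_j]$. It integrates $\bar B_j\,d\bar B_j$ or $\bar B_j^2\,dx/x$ against a bounded weight that is continuous in $\tau_j$. Each integral is thus continuous in $L^1$ as a function of $\tau_j$, and the null law is weakly continuous in the birth times. By consistency and Pólya's theorem, the estimated distribution function converges uniformly in probability.

**Option (b).** The simulated data satisfy A.1–A.4 with $\beta^0=0$, even when $\mathcal F_0$ is enlarged to contain the entire original sample. In Step 5 of Section S3.1, the conditional covariances have nonrandom limits. Passing to subsequences, the martingale central limit theorem therefore applies conditional on $\mathcal F_0$. By Markov's inequality, the approximation errors in the other steps are also negligible conditional on $\mathcal F_0$, in probability. The simulated distribution functions thus converge in probability to the null limits, and uniformly so by Pólya's theorem.

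**Uniformity.** Under the null and A.4, the preceding steps show that the $p$-value is asymptotically uniform on $[0,1]$. Suppose the supremum in the theorem did not tend to zero. Then the size error would stay bounded away from zero along some sequence of loading matrices. Since $m\ge r$, a further subsequence satisfies A.4, which is a contradiction. ∎
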